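# The Price of a Stable Normalization in Instrumented Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrumented principal component analysis (IPCA) recovers its loading space at rate $\sqrt{NT}$, but recovers the conventionally normalized loading matrix only at rate $\sqrt T$. We determine how much of this loss a different normalization can undo. The model is Gaussian, with a fixed number $K\ge3$ of factors having distinct second moments and positive means, a fixed number $L>2K$ of well-conditioned instruments, and $T^\alpha\le N\le T^3$ for some $\alpha>0$. We minimize mean squared error, averaged over uniformly distributed loadings, subject to a cap $b$ on worst-case mean squared error. The minimum is taken over all estimators and all normalizations, which may depend on $N$ and $T$. It has order $1/T$ for $b<1$, order $T^{-3/2}+\log(NT)/(NT)$ for $1<b<2$, and order $\log(NT)/(NT)$ for $b>2$. When the factor means tend slowly to zero, we also find the exact constant in the first regime. The conventional normalization attains it.

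## 1 Introduction

The data from a latent factor model determine a space of loadings. To report individual loadings, one must choose a basis of that space. This paper studies the statistical cost of that choice in the IPCA model of Kelly, Pruitt, and Su (2019, henceforth KPS),
$$x_t=C_t\Gamma f_t+e_t,\qquad t=1,\dots,T. \tag{1}$$
Here $x_t$ collects $N$ outcomes, $C_t$ is an $N\times L$ matrix of instruments, $f_t$ holds $K$ latent factors, and $\Gamma$ is $L\times K$.

KPS show that the choice matters. If the top block of $\Gamma$ is set to the identity, the estimator converges at rate $\sqrt{NT}$ at each parameter where that block is invertible. If the factors' second moment matrix is made diagonal, as is customary, the rate falls to $\sqrt T$. They call this loss contamination and attribute it to the identification condition. They also observe that it disappears when the error is measured against a target that moves with the sample.

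Is there a better normalization, one that avoids contamination and gives a non-random target that can be estimated reliably everywhere? We show that there is none, and we find the trade-off between the two aims.

Scale the columns of $\Gamma$ to unit length, so that reporting zero for one column costs one unit of squared error. Let $A(b)$ be the least average mean squared error achievable by a normalization and an estimator whose worst-case mean squared error is at most $b$. In the Gaussian model of Section 2, with fixed $K\ge3$ and $L>2K$, and with $T^\alpha\le N\le T^3$, Theorem 1 gives the following.

| Worst-case cap | Order of $A(b)$ | Order when $N\asymp T$ |
|---|---|---|
| $0<b<1$ | $T^{-1}$ | $T^{-1}$ |
| $1<b<2$ | $T^{-3/2}+\log(NT)/(NT)$ | $T^{-3/2}$ |
| $b>2$ | $\log(NT)/(NT)$ | $T^{-2}\log T$ |

**Contamination:** Every procedure that is uniformly consistent in mean square falls in the first row. The lower bound there holds for each loading space separately, after averaging only over the orientation of the factors inside it. If the factor means tend slowly to zero, the bound equals the risk of the conventional estimator to first order. In that case no normalization with a cap below one removes even a fixed fraction of the contamination.

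**An intermediate rate:** A cap just above one permits the loss of a single direction at some parameters. This removes the $1/T$ term, whatever the number of factors, but leaves a term of order $T^{-3/2}$. The exponent has a geometric source. Our rate-optimal normalization uses the factors' second moments only near a set of codimension three, and the data locate the parameter relative to this set only to within $T^{-1/2}$. A cap above two removes this term as well.

**Earlier work:** Bai and Ng (2013) derive limit theory under several specific identification schemes. Jiang, Uematsu, and Yamagata (2023) study principal components relative to a fixed population target. Hamilton, Waggoner, and Zha (2007) and Chan, Leon-Gonzalez, and Strachan (2018) document the damage that a poor normalization can do. The closest impossibility result is that of Dym, Lawrence, and Siegel (2024), who prove that rotations admit no continuous choice of orbit representative. That obstruction does not settle our question, because here the factor moments do provide a smooth normalization. The issue is what it costs to use them.

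Our criterion is the restricted Bayes criterion of Hodges and Lehmann (1952). The proofs turn risk into the energy of a map and then borrow three ideas from geometry: averaging over non-contractible geodesics (Croke 1987), the logarithmic energy of a vortex (Bethuel, Brezis, and Hélein 1994), and concentrating a homotopy near a set of codimension three (White 1986).

## 2 The Data Generating Process

Write $\|\cdot\|$ for the Frobenius norm. The parameter $\Gamma$ ranges over
$$\mathcal V=\{\Gamma\in\mathbb R^{L\times K}:\Gamma^\top\Gamma=I_K\},$$
and $d\Gamma$ is the uniform probability measure on $\mathcal V$.

**Assumption 1** (Dimensions)**.** *The integers $K\ge3$ and $L\ge2K+1$ are fixed. We let $T\to\infty$ with $T^\alpha\le N\le T^3$ for a fixed $\alpha>0$.*

**Assumption 2** (Instruments and Errors)**.** *The instruments are non-random, with $NI_L\preceq C_t^\top C_t\preceq\bar cNI_L$ for a fixed $\bar c$. The errors $e_t$ are i.i.d. $\mathrm{Normal}(0,I_N)$ and independent of the factors.*

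**Assumption 3** (Factors)**.** *The factors are i.i.d. Gaussian with mean $\mu$ and fixed second moment matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, where $\lambda_1>\dots>\lambda_K>0$. The mean may depend on $T$. Its entries are positive, $\mu^\top\Lambda^{-1}\mu$ is bounded by a constant below one, and $T\min_k\mu_k^2/\log T\to\infty$.*

Under Assumption 3, $\Gamma$ is the loading matrix in the population version of the KPS principal component normalization. It is identified, including its signs. The assumption allows both a fixed mean and a mean that tends slowly to zero. Set
$$w_{jk}=\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2},\qquad \kappa=2\sum_{j<k}w_{jk}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $N$, $T$, $\Gamma$ or the procedure. All statements are for sufficiently large $T$.

## 3 Estimation and Normalization

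### 3.1 Normalizations and Their Risk

A *normalization* is a measurable map $\mathbb N:\mathcal V\to\mathbb R^{L\times K}$ such that $\mathbb N(\Gamma)$ has the same column space as $\Gamma$ and has all singular values at least one. The last condition fixes the scale. It holds for orthonormal bases and for bases whose top block is the identity.

An *estimator* $\widehat\Gamma$ is any measurable $L\times K$ function of the data. It may use a sample-dependent identification condition, and its columns need not be orthonormal. Both $\mathbb N$ and $\widehat\Gamma$ may depend on $N$, $T$, the instruments and the factor distribution. Define
$$\rho(\Gamma)=\mathbb E_\Gamma\|\widehat\Gamma-\mathbb N(\Gamma)\|^2,\qquad
A(b)=\inf_{\mathbb N,\widehat\Gamma}\Big\{\int\rho\,d\Gamma:\ \sup_{\mathcal V}\rho\le b\Big\}.$$
We also use the average within one loading space,
$$\bar\rho(\Gamma)=\int_{SO(K)}\rho(\Gamma O)\,dO,$$
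where $dO$ is Haar probability measure. Note that $\int\bar\rho\,d\Gamma=\int\rho\,d\Gamma$.

Let $\Pi$ truncate the singular values of a matrix at one. It is the projection onto a convex set, so it is 1-Lipschitz. Applying $\Pi$ to both $\widehat\Gamma$ and $\mathbb N$ cannot increase $\rho$. In the lower bounds we therefore assume that $\mathbb N(\Gamma)\in\mathcal V$ and $\|\widehat\Gamma\|_{\rm op}\le1$.

### 3.2 The Principal Component Estimator

Take the regression coefficient $(C_t^\top C_t)^{-1}C_t^\top x_t$ and add independent centered Gaussian noise with covariance $N^{-1}I_L-(C_t^\top C_t)^{-1}$. This gives
$$y_t=\Gamma f_t+N^{-1/2}z_t,\qquad z_t\sim\mathrm{Normal}(0,I_L).$$
The added noise is only a convenience. Averaging an estimator over it cannot increase the risk.

Let $\widetilde\Gamma$ hold the $K$ leading eigenvectors of $S=T^{-1}\sum_ty_ty_t^\top$, with signs chosen so that $\widetilde\Gamma^\top\bar y$ has nonnegative entries. When $C_t^\top C_t=NI_L$, no noise is added, and $\widetilde\Gamma$ is exactly the KPS estimator under their principal component normalization.

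Choose $\widetilde O\in O(K)$ to minimize $\|\widetilde\Gamma\widetilde O^\top-\Gamma\|$, and put
$$\Gamma'=\widetilde\Gamma\widetilde O^\top,\qquad h=\|\Gamma'-\Gamma\|,\qquad v=\|\widetilde O-I_K\|.$$
Thus $h$ is the error in the loading space, $v$ is the contamination, and $\|\widetilde\Gamma-\Gamma\|\le h+v$.

**Lemma 1** (Two Rates)**.** *Under Assumptions 1–3, for each fixed $q\ge1$,*
$$\mathbb E_\Gamma h^q\lesssim(NT)^{-q/2},\qquad \mathbb E_\Gamma v^q\lesssim T^{-q/2}.$$
*If $\mu\to0$, then $T\,\mathbb E_\Gamma\|\widetilde\Gamma-\Gamma\|^2\to\kappa$ uniformly in $\Gamma$.*

This is a moment version of the KPS rates, with the eigenvector variance of Anderson (1963). The proof is in Appendix A.

## 4 Lower Bounds

A normalization need not be continuous, but the mean of a bounded estimator is smooth. We work with
$$M(\Gamma)=\mathbb E_\Gamma\widehat\Gamma,\qquad F(\Gamma)=\Gamma^\top M(\Gamma).$$
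The information inequality bounds the derivatives of $M$ from above. A cap on the risk bounds them from below on average. Assumptions 1–3 are in force from here on.

### 4.1 The Mean of an Estimator

Let $X^{jk}$ be the antisymmetric matrix with entry $1$ at $(j,k)$, entry $-1$ at $(k,j)$, and zeros elsewhere. Write
$$\partial_{jk}M(\Gamma)=\frac{d}{d\phi}M\big(\Gamma e^{\phi X^{jk}}\big)\Big|_{\phi=0}.$$

**Lemma 2** (Risk Controls the Mean)**.** *There is a bounded sequence $\vartheta\ge1$, depending only on the factor distribution and tending to one if $\mu\to0$, such that at every $\Gamma$,*
$$\operatorname{dist}^2(F,O(K))\le\rho, \tag{2}$$
$$\|dM\|^2\lesssim NT\rho, \tag{3}$$
$$\sum_{j<k}w_{jk}\|\partial_{jk}M\|^2\le\vartheta T\rho. \tag{4}$$

*Proof.* The matrix $\Gamma^\top\mathbb N(\Gamma)$ is orthogonal, and $\|M-\mathbb N\|^2\le\rho$ by Jensen's inequality. This proves (2).

For a direction $\xi\in\mathbb R^{L\times K}$, differentiate the density of the data conditional on the factors:
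$$dM(\xi)=\mathbb E\Big[(\widehat\Gamma-M)\sum_te_t^\top C_t\xi f_t\Big].$$
The sum has variance $\lesssim NT\|\xi\|^2$, and $\mathbb E\|\widehat\Gamma-M\|^2\le\rho$. Cauchy–Schwarz gives (3).

For antisymmetric $X$, replacing $\Gamma$ by $\Gamma e^{\phi X}$ has the same effect on the data as replacing $f_t$ by $e^{\phi X}f_t$. We can therefore differentiate the density of the factors instead. With $\Sigma=\Lambda-\mu\mu^\top$, the resulting score has variance $T\,i(X)$, where
$$i(X)=(X\mu)^\top\Sigma^{-1}X\mu+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}(X\Sigma-\Sigma X))^2\big].$$
At $\mu=0$ this equals $i_0(X)=\sum_{j<k}X_{jk}^2/w_{jk}$. Let $\vartheta\ge1$ be the least constant with $i\le\vartheta i_0$. It is bounded, and it tends to one as $\mu\to0$.

For each entry $(l,n)$, Cauchy–Schwarz gives
$$\Big(\sum_{j<k}X_{jk}\,\partial_{jk}M_{ln}\Big)^2\le\vartheta T\,i_0(X)\operatorname{Var}(\widehat\Gamma_{ln}).$$
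Take $X_{jk}=w_{jk}\,\partial_{jk}M_{ln}$, cancel the common factor, and sum over $(l,n)$. This proves (4). □

Let $Y_b$ be the compact set of $K\times K$ matrices within squared distance $b$ of $O(K)$. For a matrix with singular values $s_j$, that squared distance is $\sum_j(1-s_j)^2$. So matrices in $Y_b$ are invertible if $b<1$, and have rank at least $K-1$ if $b<2$.

**Lemma 3** (The Mean Must Rotate)**.** *Suppose $\sup\rho\le b$, and fix $\Gamma$. For $d\in\{2,3\}$, embed $SO(d)$ in $SO(K)$ on any $d$ coordinates. Then the map*
$$G:SO(d)\to Y_b,\qquad G(O)=\Gamma^\top M(\Gamma O)=OF(\Gamma O),$$
*is smoothly homotopic within $Y_b$ to $O\mapsto OF_0$ for some $F_0\in Y_b$.*

*Proof.* Let $\Gamma_1$ hold the $d$ chosen columns. Let $Z$ have $d$ orthonormal columns orthogonal to $\Gamma$. Form $\Gamma_\theta(O)\in\mathcal V$ by replacing $\Gamma_1$ with $\cos\theta\,\Gamma_1O+\sin\theta\,Z$. By (2), $OF(\Gamma_\theta(O))$ lies in $Y_b$. At $\theta=0$ it equals $G(O)$. At $\theta=\pi/2$, the matrix $\Gamma_\theta(O)$ does not depend on $O$. □

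We use two standard facts about rotations.

- A full turn in one coordinate plane is a non-contractible loop in $GL_K(\mathbb R)$.
- Every non-contractible loop in $O(K)$ has length at least $2\sqrt2\,\pi$. Indeed, a shortest such loop is a translate of a geodesic $u\mapsto e^{uX}$, $0\le u\le1$, with $X\ne0$ and $e^X=I$. The nonzero eigenvalues of $X$ then come in conjugate pairs in $2\pi i\mathbb Z$.

### 4.2 Caps Below One

**Proposition 1** (Full Contamination)**.** *Fix $b<1$. If $\sup\rho\le b$, then for every $\Gamma$,*
$$\bar\rho(\Gamma)\ge\big(1-O(T^{-1/2})\big)\frac{\kappa}{\vartheta T}.$$

*Proof.* Apply Lemma 3 to the circle $O_\phi=e^{\phi X^{jk}}$. The loop $G(O_\phi)$ is non-contractible in $GL_K(\mathbb R)$. Its orthogonal polar factor is therefore a loop of length at least $2\sqrt2\,\pi$.

The differential of the polar factor at $G$ has norm at most $1/s_{\min}(G)$. By (2), $s_{\min}(G)\ge1-\sqrt\rho$. Hence
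$$\sqrt2\le\frac1{2\pi}\int_0^{2\pi}\frac{\|\partial_{jk}M(\Gamma O_\phi)\|}{1-\sqrt{\rho(\Gamma O_\phi)}}\,d\phi.$$
Replace $\Gamma$ by $\Gamma O$ and average over $O\in SO(K)$. For a suitable $c_b$ we have $(1-x)^{-2}\le1+c_bx$ on $[0,\sqrt b]$. Cauchy–Schwarz and Jensen's inequality then give
$$2\le\big(1+c_b\sqrt{\bar\rho}\big)\int\|\partial_{jk}M(\Gamma O)\|^2\,dO.$$
Multiply by $w_{jk}$, sum over $j<k$, and use (4):
$$\kappa\le\big(1+c_b\sqrt{\bar\rho}\big)\,\vartheta T\bar\rho.$$
Either $\bar\rho\ge\kappa/T$, or the first factor is $1+O(T^{-1/2})$. Both cases give the claim. □

### 4.3 Caps Below Two

Once singular matrices are allowed, the loops above can be contracted. A three-dimensional obstruction survives. We detect it by mapping matrices of rank at least $K-1$ to invertible complex matrices.

Every real $K\times K$ matrix has a *signed singular value decomposition*
$$B=U\operatorname{diag}(\sigma_1,\dots,\sigma_K)V^\top,\qquad U,V\in SO(K),\quad\sigma_1\ge\dots\ge\sigma_{K-1}\ge|\sigma_K|. \tag{5}$$

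**Proposition 2** (Residual Contamination)**.** *Fix $b<2$. If $\sup\rho\le b$, then $\bar\rho(\Gamma)\gtrsim T^{-3/2}$ for every $\Gamma$.*

*Proof.* Let $\operatorname{cof}B$ be the cofactor matrix, and set
$$\Psi(B)=B+i\operatorname{cof}B.$$
The cofactor map is multiplicative and fixes every element of $SO(K)$. So $\Psi(OB)=O\Psi(B)$ for $O\in SO(K)$, and in the notation of (5),
$$\Psi(B)=U\operatorname{diag}\Big(\sigma_j+i\prod_{k\ne j}\sigma_k\Big)V^\top.$$
No diagonal entry vanishes if at most one $\sigma_j$ is zero. Thus $\Psi$ maps the open set $\{\operatorname{rank}B\ge K-1\}$, which contains $Y_b$, into $GL_K(\mathbb C)$.

The 3-form $\eta=\operatorname{tr}\big((Z^{-1}dZ)^{\wedge3}\big)$ on $GL_K(\mathbb C)$ is closed and bi-invariant. Its restriction to $SO(3)$ is a nonzero multiple of the volume form, since
$$\eta(X^{12},X^{13},X^{23})=3\operatorname{tr}\big(X^{12}[X^{13},X^{23}]\big)\ne0.$$
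Take $G$ from Lemma 3 with $d=3$. Then $\Psi\circ G$ is homotopic in $GL_K(\mathbb C)$ to $O\mapsto O\Psi(F_0)$. By Stokes' theorem and right invariance,
$$\int_{SO(3)}G^*\Psi^*\eta=\int_{SO(3)}\eta\ne0.$$

The coefficients of $\Psi^*\eta$ are bounded on the compact set $Y_b$. Also, (4) gives $\|dG(O)\|^2\lesssim T\rho(\Gamma O)$. Therefore
$$1\lesssim\int_{SO(3)}\|dG\|^3\,dO\lesssim T^{3/2}\int_{SO(3)}\rho(\Gamma O)^{3/2}\,dO\le\sqrt b\,T^{3/2}\int_{SO(3)}\rho(\Gamma O)\,dO.$$
Replace $\Gamma$ by $\Gamma O'$ and average over $O'\in SO(K)$. □

### 4.4 Arbitrary Caps

**Proposition 3** (Logarithmic Loss)**.** *For every normalization and estimator, $\int\rho\,d\Gamma\gtrsim(\log N)/(NT)$.*

*Proof.* Put $R=\int\rho\,d\Gamma$. Let $\bar M(\Gamma)$ be the average of $M(\Gamma O_\phi)$ over the circle $O_\phi=e^{\phi X^{12}}$. Wirtinger's inequality and (4) give
$$\int\|M-\bar M\|^2\,d\Gamma\lesssim TR. \tag{6}$$

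Draw a uniform orthonormal frame $u_1,\dots,u_{K+2}$ in $\mathbb R^L$. For $a=(a_1,a_2)\in S^3\subset\mathbb C^2$, define $\Gamma(a)$ as follows. Its first two columns are the real and imaginary parts of
$$a_1(u_1+iu_2)+a_2(u_{K+1}+iu_{K+2}),$$
and its other columns are $u_3,\dots,u_K$. Each $\Gamma(a)$ is uniform on $\mathcal V$, and $\Gamma(e^{i\phi}a)=\Gamma(a)O_\phi$.

The map $H(a)=\Gamma(a)^\top\bar M(\Gamma(a))$ satisfies $\|H\|_{\rm op}\le1$ and
$$H(e^{i\phi}a)=O_\phi^\top H(a). \tag{7}$$
Let $\mathcal D=\int_{S^3}\operatorname{dist}^2(H,O(K))$. Taking expectations over the frame and using (2), (3) and (6),
$$\mathbb E\mathcal D\lesssim TR,\qquad\mathbb E\int_{S^3}\|dH\|^2\lesssim1+NTR. \tag{8}$$

For $s>0$, let $H_s$ result from applying the heat semigroup of $S^3$ to each entry of $H$. It still satisfies (7). It must be singular somewhere: otherwise, since $S^3$ is simply connected, the loop $O_\phi^\top H_s(a)$ would be contractible in $GL_K(\mathbb R)$. By (7), it is singular along a whole great circle.

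For $s\le1$, the heat kernel gradient bound gives $\|dH_s\|\lesssim s^{-1/2}$. So $\operatorname{dist}(H_s,O(K))\ge1/2$ on a tube of volume $\gtrsim s$ around that circle. By the triangle inequality, for a constant $c>0$,
$$\|H_s-H\|_{L^2}^2\ge cs-\mathcal D,\qquad 0<s\le1. \tag{9}$$

For every Laplace eigenvalue $\ell$, we have $\int_0^\infty(1-e^{-\ell s})^2s^{-2}\,ds\le2\ell$. Expanding $H$ in eigenfunctions, and integrating (9) over $[\mathcal D,1]$, gives
$$2\int_{S^3}\|dH\|^2\ge\int_0^\infty\|H_s-H\|^2_{L^2}\,\frac{ds}{s^2}\ge c\log(1/\mathcal D)-1.$$
This holds trivially if $\mathcal D\ge1$. Jensen's inequality and (8) now yield
$$NTR\ge c_1\log\frac1{TR}-c_2$$
for positive constants $c_1,c_2$. If $TR\le N^{-1/2}$, this gives $NTR\gtrsim\log N$. Otherwise $NTR\ge\sqrt N$. □

## 5 Attaining the Bounds

We start from a normalization that depends only on the oriented loading space. It has no contamination, but at some parameters it loses too many directions. We then repair it near a thin set, using the principal component basis.

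Throughout this section, $B=B(\Gamma)$ is the transpose of the top $K\times K$ block of $\Gamma$. Thus $\|B\|_{\rm op}\le1$ and $B(\Gamma O)=O^\top B(\Gamma)$. Lemmas 4–6 are proved in Appendix B.

### 5.1 A Smoothed Procrustes Normalization

In the notation of (5), define
$$Q(B)=UV^\top,\qquad\gamma(B)=\sigma_{K-1}+\sigma_K\ge0.$$
The matrix $Q(B)$ is a nearest rotation to $B$, and it is unique when $\gamma(B)>0$. For a scale $\epsilon>0$, put
$$\Phi_\epsilon(B)=\chi\,Q(B)+(1-\chi)\,\Pi(B/\epsilon),\qquad\chi=\min\{1,\gamma(B)/\epsilon\}.$$

**Lemma 4** (Smoothed Procrustes Map)**.** *For all $K\times K$ matrices $B,B'$ and all $\epsilon>0$:*

1. *$\Phi_\epsilon(O^\top B)=O^\top\Phi_\epsilon(B)$ for $O\in SO(K)$.*
2. *$\Phi_\epsilon(B)=U\operatorname{diag}(\varphi_j)V^\top$ with $|\varphi_j|\le1$, and $\varphi_j=1$ whenever $\sigma_j\ge\epsilon$. If $\gamma(B)\ge\epsilon$, then every $\varphi_j=1$.*
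3. *$\|\Phi_\epsilon(B)-\Phi_\epsilon(B')\|\lesssim\|B-B'\|/\max\{\epsilon,\gamma(B)\}$, with a constant depending only on $K$.*

### 5.2 The Repair

Fix $m\in\{1,2\}$, the number of directions we are willing to lose. Fix scales $0<\delta\le r\le1$. By Lemma 4, $\Phi_r(B)\in Y_m$ unless $\sigma_{K-m}(B)<r$.

To avoid that case we move from $B$ toward the invertible matrix $B+2I$. On the ball $\|B\|_{\rm op}\le1$, define
$$g(B)=\min_{0\le\tau\le2}\sigma_{K-m}(B+\tau I),\qquad P_B(\tau)=\Phi_r(B+\tau I),\quad0\le\tau\le2.$$
The function $g$ is 1-Lipschitz and at most one. The path $P_B$ always ends in $SO(K)$. It stays in $Y_m$ whenever $g(B)\ge r$.

Let $\bar P_B(u)$, $0\le u\le1$, be this path traversed at constant speed. The reparameterization lets us fit the whole path into a layer of width $r$.

**Lemma 5** (Uniformly Short Paths)**.** *With a constant depending only on $K$,*
$$\|\bar P_B(u)-\bar P_{B'}(u')\|\lesssim\|B-B'\|/r+|u-u'|.$$

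Write $[x]$ for $x$ truncated to $[0,1]$, and define
$$\Phi(B)=\bar P_B\big([2-g/r]\big)+[g/r-2]\,\big(\Phi_\delta(B)-\Phi_r(B)\big). \tag{10}$$
Then $\|\Phi(B)\|_{\rm op}\le1$ and $\Phi(B)\in Y_m$ for every $B$ in the ball, by the following three cases.

- If $g\le r$, then $\Phi(B)=P_B(2)\in SO(K)$.
- If $r\le g\le2r$, then $\Phi(B)$ lies on the path $P_B$, which stays in $Y_m$.
- If $g\ge2r$, then $\Phi(B)$ is a convex combination of $\Phi_r(B)$ and $\Phi_\delta(B)$. By Lemma 4(2), its first $K-m$ diagonal coefficients are one and the rest lie in $[-1,1]$.

Moreover, $\Phi=\Phi_\delta$ when $g\ge3r$. The next lemma shows that the exceptional regions are small.

**Lemma 6** (Volumes)**.** *Let $\Gamma$ be uniform on $\mathcal V$, and put $p=m(m+2)$. For all $x>0$,*
$$\Pr(\gamma\le x)\lesssim x^2,\qquad\Pr(g\le x)\lesssim x^p.$$

### 5.3 Risk of the Repaired Normalization

**Proposition 4** (Upper Bounds)**.** *For $m\in\{1,2\}$ and fixed $b>m$,*
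$$A(b)\lesssim T^{-m(m+2)/2}+\frac{\log(NT)}{NT}.$$

*Proof.* Take $\delta=D/\sqrt{NT}$ and $r=D/\sqrt T$, with a constant $D\ge1$ to be chosen. Put $W(\Gamma)=\Gamma\,\Phi(B(\Gamma))$. Let $O_*(\Gamma)$ be a measurable choice of an orthogonal matrix nearest to $\Phi(B(\Gamma))$. The normalization and estimator are
$$\mathbb N(\Gamma)=\Gamma O_*(\Gamma),\qquad\widehat\Gamma=W(\widetilde\Gamma).$$
Below, $g$ and $\gamma$ are evaluated at $B(\Gamma)$. Section 5.2 and Lemma 4(2) give
$$\|W(\Gamma)-\mathbb N(\Gamma)\|^2\le m\,\mathbf 1\{\gamma<\delta\text{ or }g<3r\}. \tag{11}$$

We claim that, with a constant independent of $D$,
$$\|W(\widetilde\Gamma)-W(\Gamma)\|\lesssim\frac h{\max\{\delta,\gamma\}}+\frac{h+v}r\,\mathbf 1\{g<3r+h+v\}. \tag{12}$$
If $\det\widetilde O=-1$, then $v\ge2$, and (12) holds because $W$ is bounded.

Suppose instead that $\widetilde O\in SO(K)$. Lemma 4(1) gives
$$\widetilde\Gamma\,\Phi_\delta(B(\widetilde\Gamma))=\Gamma'\,\Phi_\delta(B(\Gamma')).$$
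By Lemma 4(3), this differs from $\Gamma\,\Phi_\delta(B(\Gamma))$ by $\lesssim h/\max\{\delta,\gamma\}$. If $g\ge3r+h+v$, then $\Phi=\Phi_\delta$ at both $B(\Gamma)$ and $B(\widetilde\Gamma)$, which proves (12). In the remaining case, every ingredient of (10) other than $\Phi_\delta$ is bounded and has Lipschitz constant $\lesssim1/r$, by Lemmas 4 and 5. These ingredients contribute $\lesssim(h+v)/r$. So (12) holds in all cases.

When $g\ge6r$, the indicator in (12) is at most $(2(h+v)/g)^{p+1}$. Lemma 1 therefore gives, again with a constant independent of $D$,
$$\mathbb E_\Gamma\|W(\widetilde\Gamma)-W(\Gamma)\|^2\lesssim\frac1{NT\max\{\delta,\gamma\}^2}+\frac{\min\{1,(r/g)^{p+1}\}}{D^2}. \tag{13}$$

Both terms on the right are at most $D^{-2}$. With (11), this gives $\sup\sqrt\rho\le\sqrt m+O(1/D)$. Fix $D$ large enough that $\sup\rho\le b$.

Finally, integrate (11) and (13) over $\Gamma$. By Lemma 6,
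$$\int\rho\,d\Gamma\lesssim\delta^2+r^p+\frac{\log(1/\delta)}{NT}\lesssim T^{-p/2}+\frac{\log(NT)}{NT}.\qquad\square$$

### 5.4 The Trade-off

**Theorem 1** (Three Regimes)**.** *Under Assumptions 1–3, for fixed $b$,*
$$A(b)\asymp\begin{cases}T^{-1},&0<b<1,\\[4pt] T^{-3/2}+\dfrac{\log(NT)}{NT},&1<b<2,\\[10pt] \dfrac{\log(NT)}{NT},&b>2.\end{cases}$$
*If also $\mu\to0$, then for every $0<b<1$,*
$$T\,A(b)\longrightarrow\sum_{j\ne k}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2},$$
*and the limit is attained by the principal component normalization $\mathbb N(\Gamma)=\Gamma$ with the estimator $\widetilde\Gamma$.*

*Proof.* For $b<1$, combine Proposition 1 with Lemma 1. The exact constant follows because $\vartheta\to1$ when $\mu\to0$.

Assumption 1 gives $\log N\asymp\log(NT)$. For $1<b<2$, combine Propositions 2 and 3 with Proposition 4 at $m=1$.

For $b>2$, combine Proposition 3 with Proposition 4 at $m=2$. Since $N\le T^3$, the term $T^{-4}$ is at most $1/(NT)$. □

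The theorem leaves open the boundary values $b=1$ and $b=2$, and the constants in the last two regimes. The normalizations of Proposition 4 depend on $N$ and $T$; their role is to show that the rates and thresholds are sharp. The theorem is consistent with the $\sqrt{NT}$ limits of KPS, which either hold one parameter at a time or use a random target.

# Appendix

## A Proof for Section 3

*Proof of Lemma 1.* By rotational invariance, take $\Gamma=[I_K;0]$. Then
$$\mathbb ES=\operatorname{diag}(\Lambda,0)+N^{-1}I_L.$$
Put $\Delta=S-\mathbb ES$, and let $\Delta_\perp$ be its lower left $(L-K)\times K$ block. The entries of $\Delta$ are averages of i.i.d. centered products of Gaussian variables. Those of $\Delta_\perp$ carry an extra factor $N^{-1/2}$. Rosenthal's inequality gives
$$\mathbb E\|\Delta\|^q\lesssim T^{-q/2},\qquad\mathbb E\|\Delta_\perp\|^q\lesssim(NT)^{-q/2}.$$

For a small constant $c>0$, consider the event
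$$\|\Delta\|+\|\bar y-\Gamma\mu\|\le c\min_k\mu_k.$$
By Bernstein's inequality, its complement has probability $\lesssim\exp(-c'T\min_k\mu_k^2)$. Under Assumptions 1 and 3, this is smaller than every power of $1/(NT)$. Since $h$ and $v$ are bounded, the complement is negligible.

On the event, the block-diagonal part of $S$ has leading eigenspace $\operatorname{span}\Gamma$, with a gap bounded below. The Davis–Kahan inequality gives $h\lesssim\|\Delta_\perp\|$.

Each of the $K$ leading eigenvectors of $S$, suitably signed, is within $O(\|\Delta\|)$ of the matching column of $\Gamma$. Its inner product with $\bar y$ is then positive if $c$ is small. So the sign rule selects it, and
$$v=\|\widetilde\Gamma-\Gamma'\|\le2\|\widetilde\Gamma-\Gamma\|\lesssim\|\Delta\|.$$
This proves the moment bounds.

Set $\lambda_j=0$ for $j>K$. First-order perturbation of simple eigenvectors gives, on the same event,
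$$(\widetilde\Gamma-\Gamma)_{jk}=\frac{\Delta_{jk}}{\lambda_k-\lambda_j}+O(\|\Delta\|^2)\quad(j\ne k),\qquad(\widetilde\Gamma-\Gamma)_{kk}=O(\|\Delta\|^2).$$
If $\mu\to0$, then $T\,\mathbb E\Delta_{jk}^2=\operatorname{Var}(y_{tj}y_{tk})\to\lambda_j\lambda_k$ for $j\ne k$. Summing the squared entries gives the limit $\kappa$. □

## B Proofs for Section 5

### B.1 Proof of Lemma 4

Any $O\in SO(K)$ satisfies
$$I-\tfrac12(O+O^\top)=\sum_l(1-\cos\theta_l)E_l,$$
where the $E_l$ are orthogonal projections of rank two. Each has $\operatorname{tr}(\operatorname{diag}(\sigma)E_l)\ge\sigma_{K-1}+\sigma_K=\gamma$. Also $\|I-O\|^2=4\sum_l(1-\cos\theta_l)$. Taking $O=U^\top Q'V$ shows that
$$\langle B,Q(B)-Q'\rangle\ge\tfrac14\gamma(B)\,\|Q(B)-Q'\|^2\qquad\text{for all }Q'\in SO(K). \tag{14}$$
So $Q(B)$ maximizes $\langle B,\cdot\rangle$ over $SO(K)$, uniquely when $\gamma>0$. When $\gamma=0$ we have $\chi=0$. Hence $\Phi_\epsilon$ is well defined.

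Parts 1 and 2 follow from the definition, since
$$\varphi_j=\chi+(1-\chi)\max\{-1,\min\{1,\sigma_j/\epsilon\}\}.$$

For part 3, mark quantities at $B'$ with primes. Add $\langle B',Q'-Q\rangle\ge0$ to (14) and apply Cauchy–Schwarz:
$$\gamma\,\|Q-Q'\|\le4\|B-B'\|. \tag{15}$$
Each signed singular value is 1-Lipschitz. For $\sigma_K$, note that if its sign differs at $B$ and $B'$, then it vanishes somewhere on the segment between them. Thus $|\gamma-\gamma'|\le2\|B-B'\|$.

Suppose $\gamma\ge2\epsilon$. If $\|B-B'\|\le\gamma/4$, then $\chi=\chi'=1$ and (15) gives the bound. Otherwise the bound holds because $\Phi_\epsilon$ is bounded.

Suppose $\gamma<2\epsilon$. Write $\Phi_\epsilon(B)-\Phi_\epsilon(B')$ as
$$\chi(Q-Q')+(\chi-\chi')\big(Q'-\Pi(B'/\epsilon)\big)+(1-\chi)\big(\Pi(B/\epsilon)-\Pi(B'/\epsilon)\big).$$
Each term has norm $\lesssim\|B-B'\|/\epsilon$. For the first, use $\chi\le\gamma/\epsilon$ and (15). □

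### B.2 Proof of Lemma 5

We use the uniform monotonicity theorem (van den Dries 1998, Chapter 3). For a semialgebraic family of real functions on an interval, there is an integer $n$ such that every member is monotone on each piece of some partition into at most $n$ intervals and points. A continuous member therefore has total variation at most $2n$ times its supremum norm.

The map $(r,B)\mapsto\Phi_r(B)$ is semialgebraic. Indeed, $\gamma$ is semialgebraic, while $Q$ (where $\gamma>0$) and $\Pi$ are unique solutions of polynomial optimization problems over semialgebraic sets. Apply the theorem to the entries of $P_B$ and of $P_B-P_{B'}$, with $(r,B,B')$ as parameters. The resulting $n$ depends only on $K$.

Let $\ell_B(\tau)$ be the length of $P_B$ on $[0,\tau]$. Put $\zeta=\sup_\tau\|P_B(\tau)-P_{B'}(\tau)\|$, so that $\zeta\lesssim\|B-B'\|/r$ by Lemma 4. The lengths of two curves differ by at most the total variation of their difference. Hence
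$$\ell_B(2)\lesssim1,\qquad\sup_\tau|\ell_B(\tau)-\ell_{B'}(\tau)|\lesssim\zeta.$$

The first bound gives $\|\bar P_B(u)-\bar P_B(u')\|\lesssim|u-u'|$. For the dependence on $B$, choose $\tau,\tau'$ with $\ell_B(\tau)=u\ell_B(2)$ and $\ell_{B'}(\tau')=u\ell_{B'}(2)$. Then
$$\begin{aligned}
\|\bar P_B(u)-\bar P_{B'}(u)\|&\le\zeta+|\ell_{B'}(\tau)-\ell_{B'}(\tau')|\\
&\le\zeta+|\ell_{B'}(\tau)-\ell_B(\tau)|+u\,|\ell_B(2)-\ell_{B'}(2)|\lesssim\zeta.\qquad\square
\end{aligned}$$

### B.3 Proof of Lemma 6

It suffices to consider $x\le1$. The matrix $B$ has density proportional to $\det(I-B^\top B)^{(L-2K-1)/2}$ on the operator norm unit ball (Eaton 1989, Chapter 7). This density is bounded because $L\ge2K+1$. So it is enough to bound Lebesgue measures of bounded sets.

In terms of ordinary singular values $s_1\ge\dots\ge s_K$, Lebesgue measure on square matrices is proportional to
$$\prod_{j<k}(s_j^2-s_k^2)\prod_jds_j.$$

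If $\gamma\le x$, then $s_{K-1}-s_K\le x$. One factor of the Jacobian and one range of integration are then each $O(x)$. This proves the first bound.

If the $q=m+1$ smallest singular values are all $O(x)$, then $\binom q2$ factors are $O(x^2)$ and $q$ ranges are $O(x)$. By translation invariance, uniformly in $0\le\tau\le2$,
$$\Pr\big(\sigma_{K-m}(B+\tau I)\le2x\big)\lesssim x^{q^2}.$$
If $g\le x$, this event occurs at some point of a grid of mesh $x$ in $[0,2]$. A union bound over the $O(1/x)$ grid points gives $\Pr(g\le x)\lesssim x^{q^2-1}=x^{m(m+2)}$. □
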